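# A MAX-CUT RELAXATION IS A WORST CASE FOR THE HYPERBOLIC KERNEL INTERIOR POINT METHOD WITH BOUNDED-GROWTH STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Zhang analyzed an interior-point method for semidefinite optimization based on a hyperbolic kernel function with parameter $p$, and tested it on problems with diagonal data. We keep their test constraints and replace the cost by one integer matrix of rank two, which gives a doubled max-cut relaxation of order $n$. Suppose that the method starts on the central path and that no step enlarges the primal or dual matrix by more than a constant factor. For large $n$, it then needs $\Omega\big(\sqrt n\,(\tau+\theta^2n)^{1/(2p+2)}\log\frac n\varepsilon\big)$ iterations. This holds for all $2\le p\le\log n$, all update parameters $\theta$ bounded away from one, all thresholds $1\le\tau\le n$ and all accuracies $\varepsilon\le1$. For fixed $p$, we prove a matching upper bound for every problem. With fixed parameters, diagonal costs need only $O(\log n\log\frac n\varepsilon)$ iterations, and a second instance gives the lower bound for exact line search and fraction-to-the-boundary steps.

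**Keywords.** Hyperbolic kernel function; Interior point methods; Lower bound; Max-cut relaxation; Semidefinite optimization.

**2020 MSC.** 90C22, 90C51, 90C60.

## 1. Introduction

Primal-dual interior point methods (IPMs) are a standard tool for linear optimization (LO) and semidefinite optimization (SDO). With the logarithmic barrier, the known iteration bound is $O(\sqrt n\log\frac n\varepsilon)$ for small updates of the barrier parameter and $O(n\log\frac n\varepsilon)$ for large updates. Peng et al. [13] narrowed this gap by means of self-regular kernel functions. Bai et al. [3] enlarged the class of kernels, and Wang et al. [15] carried that analysis over to SDO. Later, Guerdouh et al. [8] introduced a kernel with barrier term $\coth^p t$ for LO.

Recently, Wu and Zhang [16] extended the method of [8] to SDO. For fixed $p$, threshold $\tau\ge1$ and update parameter $\theta$ bounded away from one, their Theorem 3.11 gives

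$$O\Big(\frac1\theta\,(\tau+\theta^2n)^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon\Big)\tag{1.1}$$

iterations. Their two test problems have the constraints $X_{ii}+X_{m+i,m+i}=2$ and diagonal costs, and the reported iteration counts grow very slowly with $n$. This raises the question of whether (1.1) can be improved, at least for these constraints.

The closest lower bounds concern LO. Todd and Ye [14] showed that long-step primal-dual methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [6] approached the order $\sqrt n$ with redundant Klee–Minty cubes. Mut and Terlaky [11] obtained every exponent below $\frac12$ for a constant reduction of the barrier parameter by a predictor-corrector method. Subsequently, Allamigeon et al. [1, 2] proved exponential lower bounds using data of exponential length. None of these bounds exceeds the order $\sqrt n$ per constant-factor reduction of the gap, and in each of them a given instance is shown to be hard only over a bounded range of accuracies.

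In this paper, we show that one cost matrix of rank two turns the test constraints of [16] into a worst case at every accuracy. We start on the central path and allow any strictly feasible steps with $X_+\preceq\Gamma X$ and $S_+\preceq\Gamma S$, where $\Gamma\ge2$ is a constant. Such steps include the default step of [16]. They may approach the boundary arbitrarily closely, and they may be chosen with full knowledge of the problem. For large even $n$, $2\le p\le\log n$, $1\le\tau\le n$, $\varepsilon\le 1$ and $\theta$ bounded away from one, the method needs

$$\Omega\Big(\sqrt n\,(\tau+\theta^2n)^{\frac1{2(p+1)}}\log\frac n\varepsilon\Big)$$

iterations. We also prove an upper bound that is larger only by a factor $O(p^{3/2})$. Thus, for fixed $p$ and these steps, (1.1) can be improved by the factor $\sqrt{1+\tau/(\theta^2n)}$ and no further. Section 4 treats diagonal costs, and gives a second instance for exact line search and fraction-to-the-boundary steps, both with fixed parameters.

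Our instance is a max-cut relaxation [7] with a rank-one cost, written twice. Such costs were studied by Laurent and Poljak [9], and the failure of strict complementarity in max-cut relaxations by de Carli Silva and Tunçel [5]. Monteiro and Wright [10] showed that this kind of degeneracy obstructs superlinear convergence. Here it produces an eigenvalue of multiplicity $n-4$, which plays the role of the redundant constraints in [6]. The second-order effect of moving this eigenvalue falls on a block of order two, and the kernel can repair that block only slowly.

We use the following notation. The symmetric matrices of order $n$ carry the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, the Frobenius norm $\|\cdot\|$ and the semidefinite order $\preceq$. Matrix units are denoted by $E_{ij}$, and $\oplus$ is the block diagonal sum. Logarithms are natural. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

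## 2. Preliminaries

2.1. **Hyperbolic kernel function and its properties.** For $p\ge2$, the kernel function of [8, 16] is

$$\psi(t)=\frac{t^2-1}2+\frac{\sinh^2(1)}{p}\Big(\frac{\coth^p t}{\coth^{p-1}(1)}-\coth(1)\Big),\qquad t>0.$$

Throughout, $q=p+1$ and $f(t)=-\psi'(t)=\chi(t)-t$, where

$$\chi(t)=\frac{\sinh^2(1)}{\sinh^2t}\Big(\frac{\tanh(1)}{\tanh t}\Big)^{p-1}=\frac{\cosh^2(1)}{\cosh^2t}\Big(\frac{\tanh(1)}{\tanh t}\Big)^{q}.\tag{2.1}$$

The function $\chi$ is positive and decreasing, with $\chi(1)=1$. By [16, Section 2.4], $\psi''$ is decreasing, $\psi''\ge1$, $\psi''(1)<p+\frac52$, and

$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac12f(t)^2.\tag{2.2}$$

**Lemma 2.1.** *Let $f^+=\max\{f,0\}$. Then*

1. *$\big(\frac3{4t}\big)^q\le\chi(t)\le\min\{3,t^{-2}\}\,t^{-q}$ for $0<t\le1$;*
2. *$\chi(t)\ge(\frac34)^p/\sinh^2t$ for $t>0$;*
3. *$t^2f^+(t)$ is nonincreasing.*

*Proof.* For $t\le1$, we have $t\tanh(1)\le\tanh t\le t$ and $1\le\cosh(1)/\cosh t\le e^{1-t}\le1/t$. Since $\tanh(1)>\frac34$ and $\cosh^2(1)<3$, the second expression in (2.1) gives (1). The first expression gives (2). It also shows that $t^2\chi(t)$ decreases, which implies (3). □

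2.2. **The central path and the search direction.** We consider

$$\min\{\langle C,X\rangle:\langle A_i,X\rangle=b_i\ (1\le i\le m),\ X\succeq0\},\qquad\max\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$

The $A_i$ are linearly independent, and both problems are strictly feasible. The $\mu$-center is the unique feasible pair with $XS=\mu I$.

For a strictly feasible pair, let $W\succ0$ be the Nesterov–Todd scaling matrix [12], defined by $WSW=X$. Put $P=W^{-1/2}$ and

$$V=\frac{PXP}{\sqrt\mu}=\frac{P^{-1}SP^{-1}}{\sqrt\mu},\qquad D_X=\frac{P\Delta XP}{\sqrt\mu},\qquad D_S=\frac{P^{-1}\Delta SP^{-1}}{\sqrt\mu}.$$

The search direction is the unique solution of

$$\langle A_i,\Delta X\rangle=0\ (1\le i\le m),\qquad\Delta S\in\operatorname{span}\{A_i\},\qquad D_X+D_S=f(V).\tag{2.3}$$

We write $\Psi=\operatorname{tr}\psi(V)$, $\delta=\frac12\|f(V)\|$ and $\bar v=\|V\|/\sqrt n$. Then $\langle X,S\rangle=n\mu\bar v^2$, and (2.2) gives

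$$|\bar v-1|\le\sqrt{2\Psi/n}.\tag{2.4}$$

After a step $X_+=X+\alpha\Delta X$, $S_+=S+\alpha\Delta S$, the matrix $V_+^2$ is similar to $(V+\alpha D_X)(V+\alpha D_S)$. Since $\langle D_X,D_S\rangle=0$,

$$n\bar v_+^2=n\bar v^2+\alpha\operatorname{tr}\big(Vf(V)\big).\tag{2.5}$$

The next lemma adds a remainder term to a case of the matrix arithmetic-geometric mean inequality [4].

**Lemma 2.2.** *For a strictly feasible step, let $M=V+\frac\alpha2f(V)$ and $B=\frac\alpha2(D_S-D_X)$. Then*

$$\lambda_{\max}(V_+)^2\le\max_{\|\xi\|=1}\big(\|M\xi\|^2-\|B\xi\|^2\big).$$

*If the matrices are block diagonal, this holds for each block.*

*Proof.* Let $\xi$ be a real unit eigenvector of $(M-B)(M+B)$ for its eigenvalue $\lambda_{\max}(V_+)^2$. This eigenvalue equals $\xi^T(M^2-B^2+MB-BM)\xi$, and $MB-BM$ is skew-symmetric. □

## 3. A worst-case instance for the algorithm and complexity result

We first recall the algorithm and specify the steps that we allow.

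**Algorithm 3.1.** [16]

> **Input:** $\tau,\varepsilon>0$, $\theta\in(0,1)$, $\mu=1$, and a strictly feasible pair with $\Psi\le\tau$.
>
> **while** $n\mu\ge\varepsilon$ **do** (outer iteration)
>
> - set $\mu:=(1-\theta)\mu$;
> - **while** $\Psi>\tau$ **do** (inner iteration): solve (2.3), choose $\alpha>0$ with $X_+,S_+\succ0$, and move to $(X_+,S_+)$.

We denote the total number of inner iterations by $K$.

**Definition 3.2.** Let $\Gamma\ge2$. A step is *$\Gamma$-bounded* if $0\prec X_+\preceq\Gamma X$ and $0\prec S_+\preceq\Gamma S$.

Adding the two scaled inequalities shows that such a step satisfies

$$0<t+\tfrac\alpha2f(t)\le\Gamma t,\qquad\alpha|f(t)|\le2\Gamma t\tag{3.1}$$

for every eigenvalue $t$ of $V$. If $V\succeq I$, every strictly feasible step is $2$-bounded, because then $V+\alpha D_X$ and $V+\alpha D_S$ have sum at most $2V$.

**Lemma 3.3.** *Let $\bar\alpha=\big(4q(4\delta+1)^{1+1/q}+1\big)^{-1}$ be the default step-size. Every step with $0<\alpha\le\bar\alpha$ is $2$-bounded and satisfies $\Psi_+\le\Psi-\alpha\delta^2$. If $\Psi\ge1$ and $\alpha=\bar\alpha$, then*

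$$\Psi_+\le\Psi-\frac{\Psi^{p/(2q)}}{64(p+2)}.$$

*Proof.* The two estimates are [16, Lemmas 3.6, 3.7 and Theorem 3.8]. Lemma 2.1(1) gives $\lambda_{\min}(V)\ge\frac34(2\delta+1)^{-1/q}>2\delta\bar\alpha$. Since $\|D_X\|,\|D_S\|\le2\delta$, the step is $2$-bounded. □

In this section, we fix $\Gamma\ge2$ and $\theta_0\in(0,1)$. All constants depend only on these two numbers, and $n$ is sufficiently large in terms of them. The parameters satisfy

$$2\le p\le\log n,\qquad0<\theta\le\theta_0,\qquad1\le\tau\le n,\qquad0<\varepsilon\le1.\tag{3.2}$$

Put

$$Z=\sqrt{\tau+\theta^2n},\qquad R=Z^{-1/q},\qquad\ell=\log\frac n\varepsilon.$$

Then $1\le Z\le\sqrt{2n}$ and $Z^{-1/3}\le R\le1$. The number of outer iterations is of order $\ell/\theta$.

Now we define the instance. Let $n=2m$, $k=m-1$, $N=m-2$ and $a=(k,1,\dots,1)^T\in\mathbb R^m$. Set

$$A_i=E_{ii}+E_{m+i,m+i},\qquad b_i=2\quad(1\le i\le m),\qquad C=aa^T\oplus aa^T.\tag{3.3}$$

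The constraints are those of [16, Examples 4.1 and 4.2]. The pair $(I,C+I)$ is strictly feasible. We start the algorithm at the $1$-center.

Problem (3.3) is invariant under exchanging the two halves of $\mathbb R^n$, changing the sign of one half, and permuting the last $k$ coordinates of both halves simultaneously. By uniqueness, the center and all search directions are invariant too.

Choose an orthonormal basis of $\mathbb R^m$ that begins with $(1,0,\dots,0)^T$ and $k^{-1/2}(0,1,\dots,1)^T$. In this basis, every iterate consists of two copies of $\hat X\oplus xI_N$ and two copies of $\hat S\oplus sI_N$, where feasibility gives

$$\hat X=\begin{pmatrix}1&\hat X_{12}\\\hat X_{12}&k-Nx\end{pmatrix},\qquad\hat S=\begin{pmatrix}\hat S_{11}&k^{3/2}\\k^{3/2}&k+s\end{pmatrix}.\tag{3.4}$$

A hat always denotes the block of order two. Let $v_1\le v_2$ be the eigenvalues of $\hat V$, and let $v=\sqrt{xs/\mu}$ be the remaining eigenvalue of $V$. We use the abbreviations

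$$F=f(\hat V),\qquad\bar f=\max_{i=1,2}|f(v_i)|,\qquad U=\sqrt N\,|f(v)|,\qquad h=\alpha U.$$

The number $h$ measures how far a step moves the multiple eigenvalue. Finally, set

$$L_0=3/\sqrt{1-\theta_0},\qquad L_1=3\Gamma L_0,\qquad L=2L_0L_1.$$

The following lemma describes the search direction on the small block.

**Lemma 3.4.** *Suppose that $\frac12\le v\le L$ and $v_2\le L$. In a suitable orthonormal basis,*

$$\hat D_S=\begin{pmatrix}F_{11}&\sigma\\\sigma&\eta\sigma\end{pmatrix},$$

*and there is a number $\zeta$ with $\frac{\sqrt{v_1v_2}}{v_1+v_2}\le\zeta\le\frac12$ such that*

$$|\eta|\le\zeta,\qquad|F_{12}|\le2\zeta\bar f,\qquad|\sigma|\ge\zeta(c_1U-3\bar f).\tag{3.5}$$

*Here $c_1\in(0,1]$ is a constant. Moreover, every $\Gamma$-bounded step satisfies $h\lesssim1$.*

*Proof.* We first compare $x$ and $s$. Positivity in (3.4) gives $\hat X_{12}^2\le k-Nx$ and $\hat S_{11}\ge k^3/(k+s)$. Hence

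$$2L^2\mu\ge\langle\hat X,\hat S\rangle\ge k(k+s)\Big(\sqrt{1-Nx/k}-\frac k{k+s}\Big)^2.$$

Let $r_1=1-\sqrt{1-Nx/k}\asymp x$ and $r_2=s/(k+s)\asymp\min\{1,s/k\}$. The geometric mean of $x$ and $s/k$ is $r_0=v\sqrt{\mu/k}=O(n^{-1/2})$. Therefore $\min\{r_1,r_2\}\lesssim r_0\lesssim\max\{r_1,r_2\}$. The last display gives $|r_1-r_2|\lesssim r_0/\sqrt k$. It follows that $r_1\asymp r_2\asymp r_0$, and so

$$s/x\asymp N,\qquad k-Nx\asymp k,\qquad k+s\asymp k.\tag{3.6}$$

Write $\hat W=TT^T$ with $T=\begin{pmatrix}\lambda&0\\\nu&\omega\end{pmatrix}$. Since $\hat W^{-1/2}T$ is orthogonal, a change of orthonormal basis in the scaled space gives

$$\hat X=\sqrt\mu\,T\hat VT^T,\qquad T^T\hat ST=\sqrt\mu\,\hat V,$$

and the same relations for the directions. Let $V_{ij}$ be the entries of $\hat V$ in this basis, and define

$$\zeta=\frac{\sqrt{V_{11}V_{22}}}{V_{11}+V_{22}}.$$

The stated range of $\zeta$ follows from $V_{11}V_{22}\ge v_1v_2$ and $V_{11}+V_{22}=v_1+v_2$. If the eigenbasis of $\hat V$ is rotated by the angle $\phi$, then

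$$V_{11}V_{22}=v_1v_2+\tfrac14(v_2-v_1)^2\sin^22\phi\ge\tfrac14(v_1+v_2)^2\sin^22\phi.$$

Thus $|\sin2\phi|\le2\zeta$, and $|F_{12}|=\frac12|f(v_1)-f(v_2)||\sin2\phi|\le2\zeta\bar f$.

The $(2,2)$ entries in (3.4) are

$$k+s=\sqrt\mu\,V_{22}/\omega^2,\qquad k-Nx=\sqrt\mu\,(\nu,\omega)\hat V(\nu,\omega)^T.$$

The first equation gives $\sqrt\mu\,\omega^2V_{22}=O(1/k)$. The second, together with the triangle inequality for the norm defined by $\hat V$, then gives $\sqrt\mu\,\nu^2V_{11}\asymp k$. Put $\eta=\omega/\nu$ and $\kappa=\nu\omega\sqrt{s/x}$. By (3.6),

$$\eta^2\asymp\mu V_{11}V_{22}/k^2\lesssim\zeta^2/k^2,\qquad\kappa^2\asymp NV_{22}/V_{11}.$$

In particular, $|\eta|\le\zeta$.

Let $d_x,d_s$ be the scaled directions of $x,s$, and let $\sigma=(\hat D_S)_{12}$. The matrix $\Delta\hat S$ is diagonal with second entry $\Delta s$. Hence $(\hat D_S)_{22}=\eta\sigma$ and $d_s=\sigma/\kappa$. The primal constraints read

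$$(\hat D_X)_{11}=0,\qquad\kappa\big(2(\hat D_X)_{12}+\eta(\hat D_X)_{22}\big)+Nd_x=0.$$

Substituting $\hat D_X=F-\hat D_S$ and $d_x=f(v)-d_s$, we obtain the stated form of $\hat D_S$ and

$$\sigma=\frac{\kappa Nf(v)}{N+\kappa^2(2+\eta^2)}+\frac{\kappa^2(2F_{12}+\eta F_{22})}{N+\kappa^2(2+\eta^2)}.$$

The first term has absolute value $\asymp\zeta U$, and the second has absolute value at most $3\zeta\bar f$. This proves (3.5).

For a $\Gamma$-bounded step, the eigenvalues of $\alpha\hat V^{-1/2}\hat D_X\hat V^{-1/2}$ lie in $[-\Gamma,\Gamma]$. Since $\det\hat D_X=-(\sigma-F_{12})^2$,

$$\alpha\zeta(c_1U-5\bar f)\le\alpha|\sigma-F_{12}|\le\Gamma\sqrt{v_1v_2}\le2\Gamma L\zeta.$$

By (3.1), $\alpha\bar f\le2\Gamma L$. Therefore $h\le12\Gamma L/c_1$. □

Next, we show that the hypotheses of Lemma 3.4 hold however long the algorithm runs.

**Lemma 3.5.** *If all steps are $\Gamma$-bounded, then throughout the run*

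$$\tfrac12\le v\le L_0,\qquad v_2\le L,\qquad U\lesssim pZ.$$

*Every inner iteration satisfies*

$$\Big|\log\frac{\langle X,S\rangle}{\langle X_+,S_+\rangle}\Big|\lesssim\frac h{\sqrt n}+\frac1n\lesssim\frac1{\sqrt n}.\tag{3.7}$$

*Proof.* We prove by induction that

$$v\le L_0,\qquad\bar v\ge\tfrac34,\qquad v_2\le L_1\bar v.\tag{3.8}$$

These inequalities hold initially. Since $m\bar v^2=Nv^2+v_1^2+v_2^2$, they imply $\bar v=v+O(1/n)$, $v\ge\frac12$ and $v_2\le L$. Lemma 3.4 therefore applies. Relations (2.5) and (3.1) then give (3.7), and $\bar v_+=\bar v+O(n^{-1/2})$.

Before an update of $\mu$, we have $N(v-1)^2\le\Psi\le\tau$. After it,

$$v\le\frac{1+\sqrt{\tau/N}}{\sqrt{1-\theta}}\le\min\big\{L_0,\ 1+O(Z/\sqrt n)\big\}.$$

The update increases $\bar v$ and leaves $v_2/\bar v$ unchanged. It therefore preserves (3.8).

Now consider an inner iteration. By Lemma 2.2,

$$v_+\le v+\tfrac\alpha2f(v)\le\max\{v,\ 1+O(n^{-1/2})\}.$$

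This preserves the first inequality.

If $\bar v\le1-n^{-1/2}$, then $Nvf(v)\ge Nv(1-v)\gtrsim\sqrt n$, whereas $v_if(v_i)\ge-L^2$. In that case $\bar v_+\ge\bar v$ by (2.5). Hence we always have

$$\bar v_+\ge\min\{\bar v,\ 1-O(n^{-1/2})\},$$

which preserves the second inequality.

For the third, put $m_i=v_i+\frac\alpha2f(v_i)$. By Lemma 2.2, it suffices to show $m_i\le L_1\bar v_+$ for $i=1,2$. If $v_i\le2L_0$, then $m_i\le2\Gamma L_0\le L_1\bar v_+$.

Suppose that $v_i>2L_0$. Define

$$\rho(t)=1-\chi(t)/t,\qquad\delta_0=\chi(L_0)/(2L_0).$$

Then $\rho\le1$, $\rho(v)\le1-2\delta_0$ and $\rho(v_i)\ge1-\delta_0>0$. Lemma 2.1(2) and $p\le\log n$ give $\delta_0\gtrsim n^{-1/3}$.

By (2.5), $\bar v_+^2/\bar v^2=1-u$ with $u=\alpha\bar\rho$, where $\bar\rho$ is the mean of $\rho(v),\rho(v_1),\rho(v_2)$ with weights proportional to $Nv^2,v_1^2,v_2^2$. The first weight is at least $\frac34$, so $\bar\rho\le1-\frac32\delta_0$.

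If $u\le0$, then $m_i\le v_i\le L_1\bar v_+$. Otherwise $0<u=O(n^{-1/2})$, so $u\le\delta_0/2$ and

$$\frac{\bar v_+}{\bar v}=\sqrt{1-u}\ge1-\frac\alpha2\bar\rho(1+u)\ge1-\frac\alpha2\rho(v_i)=\frac{m_i}{v_i}.$$

Again $m_i\le L_1\bar v_+$, and the induction is complete.

The same estimates show that $1-O(n^{-1/2})\le v\le1+O(Z/\sqrt n)$ throughout. For $v\ge1$, we have $|f(v)|\le(p+\frac52)(v-1)$. For $v<1$, Lemma 2.1(1) gives $f(v)\le v^{-q-2}-v\lesssim p/\sqrt n$. Thus $U\lesssim pZ$. □

The next lemma is the main estimate. A step with $h$ much larger than $R$ must decrease $v_2^3$, and no step considered in the lemma can increase $v_2^3$ by more than $O(R^3)$.

**Lemma 3.6.** *There is a constant $Z_0$ with the following property. If $Z\ge Z_0$ and all steps are $\Gamma$-bounded, then every inner iteration that starts with $\Psi\ge Z^2/400$ satisfies*

$$R^2h\le v_2^3-v_{2,+}^3+O(R^3).\tag{3.9}$$

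*Proof.* By (2.2), $\Psi\le U^2+2\bar f^2$. Hence $\max\{U,\bar f\}\gtrsim Z$.

Let $m_i=v_i+\frac\alpha2f(v_i)$ and $\bar m=\max\{m_1,m_2\}$. Lemma 2.2 gives $v_{2,+}\le\bar m$. By (3.1) and Lemma 2.1(3),

$$\bar m^3-v_2^3\le\max_i\,(m_i^3-v_i^3)\le\tfrac32\Gamma^2\alpha\,v_1^2f^+(v_1).\tag{3.10}$$

Set $c_2=c_1/(16\sqrt\Gamma)$. We distinguish two cases.

*Case 1: $\bar f\ge c_2U$.* Then $\bar f\gtrsim Z$, so $\bar f>L$ if $Z_0$ is large. Since $|f(t)|\le t$ for $t\ge1$ and $f$ is decreasing, we have $\bar f=f(v_1)$ and $v_1<1$. Lemma 2.1(1) gives $v_1\lesssim R$.

By (3.1), $h\le\alpha f(v_1)/c_2\lesssim R$, and the right-hand side of (3.10) is $O(R^3)$. This proves (3.9).

*Case 2: $\bar f<c_2U$.* Then $Z\lesssim U\lesssim pZ$. If $Z_0$ is large, $\alpha=h/U\le1$, and hence $m_2\ge v_2/2$.

If $v_1<1$, then $(\frac3{4v_1})^q\le\chi(v_1)\le2U$. Since $p^{1/q}\le2$, we conclude that $v_1\gtrsim R$. This is also true if $v_1\ge1$.

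If $v_1\le R$, then $v_1^2f^+(v_1)\le R^2U$. If $v_1>R$, then Lemma 2.1 gives $v_1^2f^+(v_1)\le R^2\chi(R)\le3R^2Z$. In both cases, (3.10) yields

$$\bar m^3-v_2^3\le O(R^2h).\tag{3.11}$$

We claim that

$$v_{2,+}^2\le\bar m^2-\tfrac1{128}c_1^2\zeta^2h^2.\tag{3.12}$$

Let $M,B$ be the matrices of Lemma 2.2 for the small block. By Lemma 3.4,

$$B=\alpha\sigma\begin{pmatrix}0&1\\1&\eta\end{pmatrix}+\frac\alpha2\begin{pmatrix}1&0\\0&-1\end{pmatrix}F-\alpha F_{12}E_{12}.$$

Since $|\eta|\le\frac12$, every unit vector $\xi$ satisfies

$$\|B\xi\|+\tfrac\alpha2\|F\xi\|\ge\alpha\big(\tfrac12|\sigma|-|F_{12}|\big)\ge\tfrac12\alpha\zeta(c_1U-7\bar f)\ge\tfrac14c_1\zeta h.\tag{3.13}$$

We also have $\zeta\ge\frac12\sqrt{v_1/v_2}$.

Suppose first that $v_2\le4\Gamma v_1$. Then $\zeta\ge1/(4\sqrt\Gamma)$, so

$$\tfrac\alpha2\|F\xi\|\le\tfrac12c_2h\le\tfrac18c_1\zeta h.$$

Thus $\|B\xi\|\ge\frac18c_1\zeta h$, and Lemma 2.2 gives (3.12).

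Suppose next that $v_2>4\Gamma v_1$. Then $m_2>2\Gamma v_1\ge2m_1$, and (3.1) gives

$$m_2^2-m_1^2\ge3\Gamma^2v_1^2\ge\big(\tfrac\alpha2f(v_1)\big)^2.$$

Let $\xi_1$ be the component of $\xi$ along the eigenvector of $v_1$. It follows that

$$\|M\xi\|^2\le\bar m^2-\big(\tfrac\alpha2f(v_1)\xi_1\big)^2.\tag{3.14}$$

Moreover, $|f(v_2)|\le\frac14c_1\zeta U$. Indeed, if $v_2\le1$, then $f(v_2)\le(v_1/v_2)^2f(v_1)\le2\zeta c_2U$. If $v_2>1$, then $|f(v_2)|\le L$, while $\zeta U\gtrsim\sqrt R\,Z\ge Z^{5/6}$ is large.

Using $\|F\xi\|\le|f(v_1)\xi_1|+|f(v_2)|$ in (3.13), we obtain

$$\|B\xi\|+\tfrac\alpha2|f(v_1)\xi_1|\ge\tfrac18c_1\zeta h.$$

The squares of the two terms on the left therefore sum to at least $\frac1{128}c_1^2\zeta^2h^2$. Together with (3.14) and Lemma 2.2, this proves (3.12).

Finally, $v_{2,+}^3\le\bar m\,v_{2,+}^2$ and $\bar m\zeta^2\ge v_1/8\gtrsim R$. By (3.11) and (3.12), there are positive constants $c_3,c_4$ such that

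$$v_{2,+}^3-v_2^3+R^2h\le c_3R^2h-c_4Rh^2\le\frac{c_3^2}{4c_4}R^3.$$

This is (3.9). □

We can now count the iterations.

**Theorem 3.7.** *Let $\Gamma\ge2$ and $0<\theta_0<1$. There are $c>0$ and $n_0$ such that the following holds for all even $n\ge n_0$ and all parameters satisfying (3.2). If Algorithm 3.1 is applied to (3.3) from the $1$-center with $\Gamma$-bounded steps, then*

$$K\ge c\,\sqrt n\,(\tau+\theta^2n)^{\frac1{2(p+1)}}\log\frac n\varepsilon.$$

*If also $\tau\le\theta^2n/400$, every outer iteration contains at least $c\,(\theta^2n)^{\frac{p+2}{2(p+1)}}$ inner iterations.*

*Proof.* An inner loop that never ends has infinitely many iterations, so we only consider loops that end. We must show that $K\gtrsim\sqrt n\,\ell/R$.

The initial gap is $n$. By (2.4), the final gap is at most $6\varepsilon$. The logarithm of the gap must therefore fall by at least $\ell/2$.

If $Z<Z_0$, then $R\asymp1$, and the bound on $K$ follows from (3.7). Assume now that $Z\ge Z_0$. Since $R\ge n^{-1/2}$, relations (3.7) and (3.9) show that every inner iteration starting with $\Psi\ge Z^2/400$ satisfies

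$$c_5\sqrt n\,\log\frac{\langle X,S\rangle}{\langle X_+,S_+\rangle}\le\frac{v_2^3-v_{2,+}^3}{R^2}+O(R),\tag{3.15}$$

where $c_5>0$ is a constant.

Suppose that $\tau\ge Z^2/400$. Then (3.15) applies to all inner iterations. Each update of $\mu$ increases $v_2^3$ by $O(\theta)$, so the differences $v_2^3-v_{2,+}^3$ sum to at most $O(\ell)$. Consequently,

$$\sqrt n\,\ell\lesssim R^{-2}\ell+RK.$$

Since $R^{-2}\le(2n)^{1/3}$, we obtain $K\gtrsim\sqrt n\,\ell/R$.

Suppose instead that $\tau<Z^2/400$. Then $\theta^2n\ge Z^2/2$. By (2.4), $\Psi\le Z^2/400$ implies $|\bar v-1|\le\theta/10$. In a given outer iteration, let $K'$ be the number of steps taken until $\Psi<Z^2/400$ first holds. These steps reduce the logarithm of the gap by at least

$$\log\frac{(1-\theta/10)^2}{(1-\theta)(1+\theta/10)^2}\ge\frac\theta2.\tag{3.16}$$

Summing (3.15) over them gives $\theta\sqrt n\lesssim R^{-2}+RK'$. Here $R^{-2}\le Z^{2/3}$ and $\theta\sqrt n\asymp Z$. After enlarging $Z_0$, we conclude that $K'\gtrsim\theta\sqrt n/R$. There are $\asymp\ell/\theta$ outer iterations, so the bound on $K$ follows.

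The estimate for $K'$ proves the second assertion when $Z\ge Z_0$. When $Z<Z_0$, inequality (3.16) still forces $K'\ge1$, which suffices. □

The order in Theorem 3.7 is attained by the default step-size.

**Theorem 3.8.** *Under (3.2), for every strictly feasible SDO problem and every starting pair with $\Psi\le\tau$, Algorithm 3.1 with $\alpha=\bar\alpha$ satisfies*

$$K=O\Big(p^{3/2}\sqrt n\,(\tau+\theta^2n)^{\frac1{2(p+1)}}\log\frac n\varepsilon\Big).$$

*Proof.* Let $\Phi=\Psi^{(q+1)/(2q)}$. By Lemma 3.3 and concavity, each inner iteration decreases $\Phi$ by at least $1/(128q)$. Initially, $\Phi\le\sqrt n/R$.

For $t\ge1$, integrating $\psi'\psi''\le\psi''(1)\psi'$ gives $\psi'(t)^2\le2\psi''(1)\psi(t)$. Since $\psi'<0$ on $(0,1)$, the Cauchy–Schwarz inequality yields

$$\frac d{d\beta}\Psi(\beta V)\le\|V\|\sqrt{2\psi''(1)\Psi(\beta V)}.$$

Before an update, $\|V\|\lesssim\sqrt n$ by (2.4). Integrating over $1\le\beta\le(1-\theta)^{-1/2}$ shows that the update increases $\sqrt\Psi$ by $O(\theta\sqrt{pn})$, to a value $O(\sqrt p\,Z)$. It therefore increases $\Phi=(\sqrt\Psi)^{1+1/q}$ by $O(\theta\sqrt{pn}/R)$. Summing over the $O(\ell/\theta)$ updates gives $K\lesssim p^{3/2}\sqrt n\,\ell/R$. □

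For fixed $p$, the best worst-case iteration bound attainable with $\Gamma$-bounded steps is thus

$$\Theta\Big(\sqrt n\,(\tau+\theta^2n)^{\frac1{2(p+1)}}\log\frac n\varepsilon\Big).$$

It equals $\Theta(n^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon)$ for constant $\theta$. It equals $\Theta(\sqrt n\log\frac n\varepsilon)$ for $\theta=\Theta(n^{-1/2})$ and constant $\tau$. For the choice $p=\frac12\log n-1$, the bound $O(\sqrt n\log n\log\frac n\varepsilon)$ stated in [16] is within a factor $O(\log n)$ of our lower bound.

**Remark 3.9.** The problem $\min\{a^TYa:Y_{ii}=1,\ Y\succeq0\}$ is the max-cut relaxation of the complete graph with weight $m-1$ on the edges at one vertex and weight $1$ elsewhere. Doubling a run on this problem gives a run on (3.3) with parameters $2\tau$ and $2\varepsilon$. Hence the bound on $K$ in Theorem 3.7 also holds for this relaxation, for $\varepsilon\le\frac12$.

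## 4. Further examples

In this section, $p\ge2$, $\theta\in(0,1)$ and $\tau\ge1$ are fixed, as in the experiments of [16]. Constants may depend on them. The first example shows that the lower bound comes from the cost matrix, and not from Definition 3.2 alone.

**Example 4.1.** Take the constraints of (3.3), any diagonal $C$, and any strictly feasible diagonal starting pair with $\Psi\le\tau$.

**Proposition 4.2.** *There is a constant step-size, independent of $n$ and $C$, with which Algorithm 3.1 solves Example 4.1 in $O(\log n\log\frac n\varepsilon)$ iterations for all $\varepsilon\le1$. All these steps are $2$-bounded.*

*Proof.* System (2.3) splits into $m$ systems of order two, with proximity measures $\Psi_i$ and $\delta_i$. Before an update, every eigenvalue $t$ satisfies $\psi(t)\le\tau$. After the update, all $\Psi_i$ are therefore bounded by a constant $\Psi_*$.

On the set $\Psi_i\le\Psi_*$, the number $\delta_i$ is bounded. The default step-size of each small system is thus at least a constant $\alpha_0>0$. By Lemma 3.3 and (2.2), the step $\alpha_0$ is $2$-bounded and

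$$\Psi_{i,+}\le\Psi_i-\alpha_0\delta_i^2\le(1-\alpha_0/2)\Psi_i.$$

So $\Psi$ falls from at most $m\Psi_*$ to at most $\tau$ in $O(\log n)$ steps. □

For the value $p=6$ used in [16], changing only the cost matrix and starting at its center therefore raises the coefficient of $\log\frac n\varepsilon$ from $O(\log n)$ to $\Omega(n^{4/7})$.

Exact line search need not produce $\Gamma$-bounded steps. The same is true of the rule $\alpha\le\gamma\alpha_{\max}$, where $\gamma<1$ and $\alpha_{\max}$ is the step to the boundary. For these rules, we use an instance with two constraints in which $v_1=v_2$ throughout.

**Example 4.3.** Let $N=n-2$. The dual problem maximizes $-z$ subject to $S(u,z)\succeq0$, where

$$S(u,z)=\begin{pmatrix}1&u\\u&z\end{pmatrix}\oplus\sqrt{\tfrac2N}\,uI_N,\qquad X(u,z)=\begin{pmatrix}z&-u\\-u&1\end{pmatrix}\oplus\sqrt{\tfrac2N}\,uI_N.$$

The primal constraints are $X_{22}=1$ and $2X_{12}+\sqrt{2/N}\sum_{i>2}X_{ii}=0$, and $X(u,z)$ satisfies them. We start at the $1$-center, given by $u=\sqrt{N/2}$ and $z=u^2+1$.

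**Theorem 4.4.** *Fix $\gamma\in(0,1)$. Suppose that every step on Example 4.3 either minimizes $\Psi$ along the search direction or satisfies $\alpha\le\gamma\alpha_{\max}$. Then, for large $n$, every outer iteration contains $\Omega(n^{\frac{p+2}{2(p+1)}})$ inner iterations.*

*Proof.* At a pair $(X(u,z),S(u,z))$, we have $V=\sqrt w\,I_2\oplus vI_N$, where

$$w=(z-u^2)/\mu,\qquad v=u\sqrt{2/(N\mu)}.$$

Also $W=\hat X/\sqrt{\mu w}\oplus I_N$, and $\det\hat W=1$. For a direction induced by $(\Delta u,\Delta z)$, the matrix $\hat D_X$ is therefore the adjugate of $\hat D_S$. Hence

$$\hat D_X+\hat D_S=(\operatorname{tr}\hat D_S)I_2=\frac{\Delta z-2u\Delta u}{\mu\sqrt w}\,I_2,\qquad d_x=d_s=\Delta u\sqrt{\frac2{N\mu}}.$$

So (2.3) has a solution of this form, and by uniqueness the iterates keep their form. A step gives

$$v_+=v+\tfrac\alpha2f(v),\qquad w_+=w(\alpha):=w+\alpha g-\alpha^2Q,\tag{4.1}$$

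where $g=\sqrt w\,f(\sqrt w)$ and $Q=Nf(v)^2/8$.

An outer iteration begins with $w\asymp1$ and $1+\theta/3\le v=O(1)$. It ends with $v=1+O(n^{-1/2})$. Consider its steps up to the first one that gives $v\le1+\theta/6$, and let $K'$ be their number. On these steps, $-f(v)\asymp1$ and $Q\asymp n$. By (4.1), $\sum\alpha\asymp1$.

Put $r=n^{-1/(2q)}$. We claim that $w\gtrsim r^2$ on these steps. It suffices to show that $w_+<w$ implies $w_+\gtrsim r^2$. In that situation,

$$w^*:=\max_{0\le t\le\alpha}w(t)=w+\frac{\max\{g,0\}^2}{4Q}\gtrsim r^2,$$

because $w\le r^2$ implies $g\gtrsim r^{-p}$ by Lemma 2.1(1).

If $\alpha\le\gamma\alpha_{\max}$, then $w(\alpha/\gamma)\ge0$. Concavity gives $w_+\ge(1-\gamma)w^*$.

If $\alpha$ minimizes $\Psi$, we may assume that $w_+\le\min\{1,w^*/2\}$. Then

$$w'(\alpha)^2=g^2+4Q(w-w_+)\ge2Qw^*\gtrsim nr^2.$$

Stationarity of $2\psi(\sqrt{w(\alpha)})+N\psi(v_+)$ gives

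$$\frac{f(\sqrt{w_+})}{\sqrt{w_+}}\,|w'(\alpha)|=\frac N2\psi'(v_+)|f(v)|\lesssim n.$$

Thus $f(\sqrt{w_+})/\sqrt{w_+}\lesssim r^{-q-1}$, and Lemma 2.1(1) yields $w_+\gtrsim r^2$. This proves the claim.

It follows that $g\le O(r^{-p})$. Summing (4.1) and using $w>0$, we obtain $n\sum\alpha^2\lesssim r^{-p}$. Therefore

$$K'\ge\frac{(\sum\alpha)^2}{\sum\alpha^2}\gtrsim nr^p=n^{\frac{p+2}{2(p+1)}}.\qquad\square$$

**Remark 4.5.** Some restriction on the steps is necessary in Theorem 4.4. Start at a center and update $\mu$, so that $\alpha_{\max}=O(n^{-1/2})$. Take a first step $\alpha_1<\alpha_{\max}$, and choose the second step in (4.1) so that $v=1$. The resulting $w$ depends continuously on $\alpha_1$. For large $n$, it is negative at $\alpha_1=0$ and tends to $+\infty$ as $\alpha_1\to\alpha_{\max}$. Some $\alpha_1$ therefore gives $w=1$, and two unrestricted steps reach the new center exactly.

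## 5. Conclusions

For fixed $p$ and bounded-growth steps, we determined the worst-case complexity of the method of Wu and Zhang in $n$, $\theta$, $\tau$ and $\varepsilon$ over the range (3.2). One instance for each large even $n$, built on their own test constraints, attains this complexity for all these parameters at once. With fixed parameters, a second instance shows that neither exact line search nor a fraction-to-the-boundary rule lowers the large-update exponent.

Two questions are not settled here. Theorems 3.7 and 3.8 differ by a factor $O(p^{3/2})$. We also do not know whether completely unrestricted step-sizes, such as those of Remark 4.5, can lower the worst-case exponent.
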